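\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,algorithm,float,algpseudocode,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\vecop}{\operatorname{vec}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Dimension-Free Selection of Near-Optimal Low-Rank\\ Perturbations for Convex Losses under Moment Budgets}
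\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose the shared row and column spaces of low-rank perturbations so that they retain as much distributionally robust risk as possible, when the loss is known only through values and subgradients. For convex losses under a second-moment budget, we find a support of ranks $(r,s)$, and a distribution on it, that exclude at most $1+\eta$ times the least possible risk plus an $\varepsilon$ fraction of the worst-case risk increase. This takes $\exp(O(rs(\eta^{-2}+\log(1/\varepsilon))))\log(2H)$ queries per observation, where $H$ caps the amplitude of the competing perturbations. The bound does not involve the ambient dimension, whereas the unrestricted risk needs a number of queries exponential in it. The exponent is optimal up to a constant for $rs\ge3$, small $\varepsilon\le\eta$, and large dimension. For separable budgets and fixed ranks and accuracies, the computation is polynomial in the dimension. Under the amplitude cap, the number of observations needed to learn the support is also dimension-free. Under a Wasserstein budget, in contrast, exponentially many queries are needed even when a lossless rank-one support exists.
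\end{abstract}

\section{Introduction}\label{sec:intro}

In distributionally robust optimization (DRO), a decision $\theta$ is judged by its expected loss under the least favorable distribution in an ambiguity set. Let an observation $\xi=(X,Y)$ with matrix input $X\in\R^{m_1\times m_2}$ have nominal law $\PP$, and let $f_\xi(Z):=\ell(\theta;X+Z,Y)$ be the loss after a displacement $Z$. We identify $Z$ with $z=\vecop(Z)\in\R^d$, where $d=m_1m_2$. An adversary picks a conditional distribution $q(dz\mid\xi)$ and earns $J(q):=\E_qf_\xi(z)$, subject to a moment budget or a Wasserstein budget,
\begin{equation}\label{eq:budgets}
 \E_q[zz^\top]\preceq B,\quad B\succ0,\qquad\text{or}\qquad \E_q\|z\|^2\le\rho^2 .
\end{equation}
Write $R$ for the worst-case risk and $R_0$ for the nominal risk. Zhu, Wu and Xie \cite{zwx} proposed to confine the adversary to displacements
\[
 Z=UCV^\top,\qquad U\in\R^{m_1\times r},\quad V\in\R^{m_2\times s},
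\]
with column-orthonormal factors common to all observations and a random core $C$. The \emph{$(r,s)$ support} $S=V\otimes U$ has dimension $k=rs$, worst-case risk $R_S$, and \emph{excluded risk} $R-R_S$. They bound the excluded risk of a given support, and they construct lossless supports when the loss depends on known linear features or when the unrestricted Wasserstein problem is in a strongly concave regime.

A low-rank model is most needed when neither kind of information is available, because the unrestricted problem cannot be solved. Two examples are typical.

\begin{example}[Recourse costs]
Let $X$ hold demands by location and period, and let the loss be the optimal value of a dispatch linear program with complete recourse and right-hand side $X$. The loss is convex and Lipschitz, and one solve yields a value and a subgradient. It can have exponentially many affine pieces, and moment problems of this kind are NP-hard \cite{bdnt}.
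\end{example}

\begin{example}[Vector inputs]\label{ex:vector}
If $m_2=s=1$, every $r$-dimensional subspace of $\R^d$ is a support. Choosing the best one is a fixed-decision counterpart of optimized dimension reduction for moment DRO \cite{jiang}.
\end{example}

Two questions arise. Can a nearly best support be found without solving the unrestricted problem? If so, what does it cost? The first question looks unpromising, since the supports form a manifold whose dimension grows with $d$, and a convex function can hide its important directions from all but an exponentially small set of queries. We show that this obstruction is real for the Wasserstein budget and absent for the moment budget. Our upper bounds compete with perturbations whose amplitude is at most $H$ in the units of $B$. For Lipschitz losses, and for quadratic losses on finite data, an explicit $H$ makes this cap harmless (Remark~\ref{rem:H}). The main contributions are as follows.

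\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{The query complexity of support selection.}
For convex losses, finitely many observations and any moment budget, Theorem~\ref{thm:main} returns a support and a feasible distribution on it. Their gap to $R$ is at most $1+\eta$ times the least possible gap, plus $\varepsilon(R-R_0)$. The method uses
\[
 \exp\bigl(O\bigl(k(\eta^{-2}+\log(1/\varepsilon))\bigr)\bigr)\log(2H)
\]
nonadaptive queries per observation. It needs no smoothness, no feature structure and no bound on the size of the budget. For separable $B$ it is an approximation scheme that is polynomial in $d$. It also covers weakly convex losses, with an error term given by the trace of their curvature bound. Theorem~\ref{thm:lower} shows that no adaptive randomized method improves the exponent beyond a constant factor, for $k\ge3$, small $\varepsilon\le\eta$ and large dimension.

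\item \emph{Nearly lossless supports.}
Suppose that the loss is convex, $B$ is separable, and some support is known to exclude at most a fraction $\delta$ of a known bound on $R-R_0$. Then a number of queries per observation that is linear in $k$, up to logarithmic factors, finds a support that excludes a fraction $O(k^{3/2}\sqrt{\delta\log(1/\delta)})$ (Theorem~\ref{thm:fast}). In large dimension, going below a constant times $\sqrt\delta$ takes exponentially many queries in $k$.

\item \emph{Learning from samples.}
For a general nominal law, $O(k^2H^8\varepsilon^{-4}\log(H/\varepsilon))$ observations determine the capped risk increase of all supports at once (Theorem~\ref{thm:sample}). The total number of queries then depends on neither the dimension nor the size of the population.

\item \emph{Separation of the budgets.}
Under the Wasserstein budget, retaining any fixed fraction of the risk increase can take $e^{\Omega(m_2)}$ queries for a convex loss with a lossless rank-one support. Under the moment budget, estimating $R$ itself can take $e^{\Omega(d)}$ queries (Proposition~\ref{prop:wass}).
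\end{itemize}

The mechanism is as follows. By duality, the losses lie below quadratics with a common Hessian $2\Lambda$, and the moment budget bounds the \emph{trace} of $\Lambda$ by $R-R_0$. The Wasserstein budget bounds only its operator norm. A tangent plane is accurate wherever the $\Lambda$-distance to its base point is small, and the trace bound lets isotropic Gaussian points cover any $k$-dimensional ball in that distance. The multiplier $\Lambda$ is unknown and is never computed.

\subsection{Related work}

\emph{Structured uncertainty and dimension reduction.}
The closest work is \cite{zwx}, whose model and duality theorem we use. Under the moment budget, it derives lossless supports from given loss features. Under the Wasserstein budget, its Remark~4.4 truncates the unrestricted worst case and loses a factor $4(2\lambda_*+L)/(2\lambda_*-L)$, provided that the optimal multiplier $\lambda_*$ exceeds half the curvature bound $L$. For the moment sets of \cite{delage}, principal components of the covariance are used in \cite{cheng,cheramin}. Jiang et al.\ \cite{jiang} optimize the subspace together with the decision, through bilinear semidefinite programs for explicitly listed affine pieces. The oracle method of \cite{chen} treats transport budgets and losses given as maxima of concave pieces. To our knowledge, no earlier method approximates the best support for general convex losses, and the query complexity of this task had not been determined.

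\emph{Subspaces from queries.}
Active subspaces are estimated from gradients drawn from a fixed input distribution \cite{constantine,cartis}. Tolerant testers \cite{dmn} and agnostic query learners \cite{dkktz} compete with the best function of $k$ linear forms. The former use a dimension-free number of queries, and both reduce the dimension by means of Gaussian gradients before searching. Our method has the same outline. Those works measure average error under a Gaussian law, while here the law is chosen adversarially after the subspace and may concentrate on a set of Gaussian measure zero.

\emph{Tools from geometry and coding.}
When the loss is a squared norm, the moment risk is a squared $2$-summing norm and the multiplier is a Pietsch factorization \cite{pietsch,tj}. Harbuzova, Ordentlich and Polyanskiy \cite{hop} show that isotropic Gaussian codebooks cover well in all Hilbert norms simultaneously, and Lemma~\ref{lem:cover} is an elementary estimate of that type. We also adapt the idea of keeping about $r/\eta^2$ leading directions \cite{fss}, the higher-order singular value decomposition \cite{hosvd}, and the determinant potential from linear bandits \cite{aps}. Hiding a random direction behind a Euclidean ball is a classical route to oracle lower bounds \cite{brieden}.

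\subsection{Organization}
Section~\ref{sec:model} sets up the query model and the basic estimates. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:fast} treats nearly lossless supports. Section~\ref{sec:sample} passes from samples to the nominal law. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Notation}
Vector norms without a subscript are Euclidean, and $\|z\|_A:=(z^\top Az)^{1/2}$ for $A\succeq0$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. Projectors are orthogonal, and $P^\perp:=I-P$. The letters $K$ and $c$ denote large and small positive absolute constants that may change from line to line. A budget is \emph{separable} if $B=B_c\otimes B_r$ with $B_c\in\R^{m_2\times m_2}$ and $B_r\in\R^{m_1\times m_1}$, which is automatic in Example~\ref{ex:vector}. The moment budget is meant unless we say otherwise.

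\section{Query Model and Quadratic Majorants}\label{sec:model}

\begin{assumption}[Growth and weak convexity]\label{ass}
The loss is jointly measurable, $\E|f_\xi(0)|<\infty$, and $|f_\xi(z)-f_\xi(0)|\le a(\xi)\|z\|+\frac L2\|z\|^2$ for some $a\in L^2(\PP)$ and $L\ge0$. There is a known $\Omega\succeq0$ such that $f_\xi+\|\cdot\|_\Omega^2$ is convex for every $\xi$.
\end{assumption}

The growth condition is that of \cite{zwx}, and neither $a$ nor $L$ enters our bounds. Convex losses have $\Omega=0$. Every loss with a known Hessian bound satisfies the second condition. A \emph{query} at $(\xi,y)$ returns $f_\xi(y)$ and a vector $g$ such that
\begin{equation}\label{eq:tangent}
 h_{\xi,y}(z):=f_\xi(y)+g^\top(z-y)-\|z-y\|_\Omega^2\le f_\xi(z)\qquad\text{for all }z .
\end{equation}
Thus $g$ is the gradient when there is one, and a subgradient when $\Omega=0$.

For $H\ge1$, call $q$ \emph{admissible} on $S$ if it satisfies the moment budget and, almost surely, $z\in\range(S)$ and $z^\top B^{-1}z\le H^2$. Let $R_S^H$ be the supremum of $J$ over such $q$, and put
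\[
 R^H_{r,s}:=\sup_SR_S^H,\qquad \omega:=\tr(\Omega B),\qquad \Gamma:=R-R_0+\omega ,
\]
where $S$ ranges over all $(r,s)$ supports. For convex losses, $\Gamma$ is the worst-case risk increase.

\begin{remark}[The amplitude cap]\label{rem:H}
Every feasible $q$ on $S$ has $\E_q[z^\top B^{-1}z]\le k$. If the losses are $G$-Lipschitz for $\|\cdot\|_{B^{-1}}$, then replacing displacements above the cap by zero gives $R_S-R_S^H\le Gk/H$. Hence any $H\ge Gk/(\varepsilon\Gamma)$ changes the risks by at most $\varepsilon\Gamma$.

If the losses are quadratic and $\PP$ has finitely many atoms of mass at least $p_{\min}$, then $R_S^H=R_S$ for $H=\sqrt{2k/p_{\min}}$. Indeed, each conditional law can be replaced by one with the same mean and covariance that uses random signs along the principal axes.

Some cap is needed in general. The loss $(w^\top z-t)_+^2$ with $\|w\|=1$ and $B=I$ has $R-R_0=1$ for every $t>0$, but it reveals nothing about $w$ inside the ball of radius $t$.
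\end{remark}

In the algorithms and proofs we subtract $f_\xi(0)$ and substitute $B^{1/2}z$ for $z$, so that
\[
 f_\xi(0)=0,\qquad B=I,\qquad \omega=\tr\Omega .
\]
A support becomes a $k$-dimensional subspace. If $B$ is separable, the substitution maps the family of $(r,s)$ supports onto itself.

Proposition~2.3 of \cite{zwx} states that, for continuous losses satisfying the measurability and growth conditions of Assumption~\ref{ass},
\begin{equation}\label{eq:duality}
 R=\min_{\Lambda\succeq0}\Bigl\{\tr\Lambda+\E\sup_z\bigl[f_\xi(z)-\|z\|_\Lambda^2\bigr]\Bigr\},
\end{equation}
and that the minimum is attained. Hence there is a \emph{majorant}, by which we mean a pair $(\varphi,\Lambda)$ with $\Lambda\succeq0$ and
\begin{equation}\label{eq:majorant}
 \gamma_\xi(z):=\varphi(\xi)+\|z\|_\Lambda^2-f_\xi(z)\ge0\ \ \text{for all }z,\qquad
 \E\varphi+\tr A\le\Gamma,\qquad A:=\Lambda+\Omega .
\end{equation}
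Note that $\varphi(\xi)=\gamma_\xi(0)\ge0$. The rest of this section uses only $f_\xi(0)=0$, \eqref{eq:tangent} and \eqref{eq:majorant}.

\begin{lemma}[Square-root slack]\label{lem:slack}
The function $\sqrt{\gamma_\xi}$ is $1$-Lipschitz for $\|\cdot\|_A$. Moreover, for all $y$ and $z$,
\begin{align}
 f_\xi(z)-h_{\xi,y}(z)&\le4\sqrt{\gamma_\xi(z)}\,\|z-y\|_A+4\|z-y\|_A^2,\label{eq:tangent-error}\\
 |f_\xi(z)-f_\xi(y)|&\le2\|z-y\|_A\bigl(\sqrt{\varphi(\xi)}+\|z\|_A+\|y\|_A\bigr).\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:slack}]
Drop $\xi$, and let $\tilde\gamma(z):=\varphi+\|z\|_\Lambda^2-h_y(z)\ge\gamma(z)\ge0$. For some vector $u$,
\[
 \tilde\gamma(y+v)=\gamma(y)+u^\top v+\|v\|_A^2 .
\]
This quadratic is nonnegative on the line through $v$, so $|u^\top v|\le2\sqrt{\gamma(y)}\|v\|_A$. Therefore
\[
 \sqrt{\gamma(z)}\le\sqrt{\tilde\gamma(z)}\le\sqrt{\gamma(y)}+\|z-y\|_A ,
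\]
which is the Lipschitz claim. Using that claim once more gives $\sqrt{\tilde\gamma(z)}\le\sqrt{\gamma(z)}+2\|z-y\|_A$. Since $f-h_y=\tilde\gamma-\gamma$, this proves \eqref{eq:tangent-error}. Finally, $\sqrt{\gamma(z)}\le\sqrt\varphi+\|z\|_A$, so
\begin{align*}
 |\gamma(z)-\gamma(y)|&\le\|z-y\|_A\bigl(2\sqrt\varphi+\|z\|_A+\|y\|_A\bigr),\\
 \bigl|\|z\|_\Lambda^2-\|y\|_\Lambda^2\bigr|&\le\|z-y\|_A\bigl(\|z\|_A+\|y\|_A\bigr).
\end{align*}
Adding these gives \eqref{eq:lip}.
\end{proof}

If $\Gamma=0$, then \eqref{eq:lip} shows that the losses vanish, so we assume $\Gamma>0$. For $q$ with $M:=\E_q[zz^\top]\preceq I$, define
\[
 D(q):=\Gamma-J(q),\qquad e(q):=\E_q\gamma_\xi(z),\qquad \tau(q):=\tr[A(I-M)] .
\]
In the original units, $D(q)=R-J(q)+\omega$. By \eqref{eq:majorant}, $D(q)\ge e(q)+\tr A-\tr(\Lambda M)$. Since $\tr A-\tr(\Lambda M)$ is at least $\tau(q)$ and at least $\tr\Omega$,
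\begin{equation}\label{eq:gap}
 \max\{e(q),\ \tau(q),\ \tr\Omega\}\le D(q).
\end{equation}
If $q$ is carried by the range of a projector $P$, then $M\preceq P$, and so
\begin{equation}\label{eq:tail}
 \tr(AP^\perp)\le\tau(q).
\end{equation}
These inequalities are versions of the primal--dual gap identity and the dual lower bound in \cite{zwx}.

\section{Near-Optimal Supports}\label{sec:main}

In this section and the next, $\PP$ has atoms $\xi_1,\dots,\xi_N$ with masses $p_i\ge p_{\min}>0$, and we index by $i$ in place of $\xi_i$.

\begin{theorem}[Dimension-free support selection]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $H\ge1$, $\eta\in(0,1]$ and $\varepsilon,\beta\in(0,1/2]$. Algorithm~\ref{alg:main} makes at most
\[
 \exp\bigl(Kk(\eta^{-2}+\log(1/\varepsilon))\bigr)\,\log(2H)\,\log(2/\beta)
\]
nonadaptive queries per observation. It returns an $(r,s)$ support $\widehat S$ and an admissible $\widehat q$ on $\widehat S$ such that, with probability at least $1-\beta$,
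\begin{equation}\label{eq:main}
 R^H_{r,s}-J(\widehat q)\le\eta\,\bigl(R-R^H_{r,s}+\omega\bigr)+\varepsilon\,\Gamma .
\end{equation}
If $B$ is separable, the computation consists of standard matrix factorizations and at most
\[
 \exp\bigl(K(r^2+s^2)\eta^{-2}\log(1/\varepsilon)\bigr)\log(2/\beta)
\]
semidefinite programs, each of size polynomial in $d$, $N$ and the number of queries.
\end{theorem}

For convex losses, \eqref{eq:main} reads
\[
 R-J(\widehat q)\le(1+\eta)(R-R^H_{r,s})+\varepsilon(R-R_0).
\]
It therefore controls both the risk excluded by $\widehat S$ and the error in generating a worst case on $\widehat S$. The proof has two ingredients. Gaussian queries produce an explicit lower model of the loss, and the multiplier of that model confines the search to a space whose dimension does not depend on $d$.

\subsection{Covering in an unknown norm}

\begin{lemma}[Gaussian covering]\label{lem:cover}
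Let $A\succeq0$, let $P$ be a projector of rank $k$, and let $\alpha,\vartheta\in(0,1]$ and $t>0$. If $z\in\range(P)$, $\|z\|\le t\sqrt k$ and $y\sim\mathcal N(0,\alpha^2t^2I_d)$, then
\[
 \|y-z\|_A\le2t\Bigl(\vartheta\sqrt{\tr A}+\alpha\sqrt{\tr(AP^\perp)}\Bigr)
\]
with probability at least $\pi_0:=\frac14\vartheta^ke^{-9k/(2\alpha^2)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let
\[
 F:=\bigl\{v\in\range(P):\ \|v-z\|_A\le2\vartheta t\sqrt{\tr A},\ \ \|v-z\|\le2\vartheta t\sqrt k\bigr\}.
\]
By Markov's inequality, $F$ has probability at least $1/2$ under $\mathcal N(z,\vartheta^2t^2P)$. The density of this law on $\range(P)$ is at most $(2\pi\vartheta^2t^2)^{-k/2}$, so $F$ has volume at least $\frac12(2\pi\vartheta^2t^2)^{k/2}$. On $F$ we have $\|v\|\le3t\sqrt k$, so the density of $Py$ there is at least $(2\pi t^2)^{-k/2}e^{-9k/(2\alpha^2)}$. Hence $Py\in F$ with probability at least $2\pi_0$.

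The vector $P^\perp y$ is independent of $Py$, and $\E\|P^\perp y\|_A^2=\alpha^2t^2\tr(AP^\perp)$. Thus $\|P^\perp y\|_A\le2\alpha t\sqrt{\tr(AP^\perp)}$ with probability at least $1/2$. The triangle inequality completes the proof.
\end{proof}

\subsection{Reducing the search space}

The partial traces $A_1\in\R^{m_1\times m_1}$ and $A_2\in\R^{m_2\times m_2}$ of $A$ are defined by $\tr(A_1Q)=\tr[A(I\otimes Q)]$ and $\tr(A_2Q)=\tr[A(Q\otimes I)]$ for all $Q$. For $\alpha\in(0,1]$, set
\[
 r':=\min\{m_1,\ r+\lceil r/\alpha^2\rceil\},\qquad s':=\min\{m_2,\ s+\lceil s/\alpha^2\rceil\}.
\]
Let $\Pi_1$ project onto $r'$ leading eigenvectors of $A_1$, and $\Pi_2$ onto $s'$ leading eigenvectors of $A_2$.

\begin{lemma}[Spectral truncation]\label{lem:trunc}
Suppose that the losses vanish at zero and satisfy \eqref{eq:tangent} and \eqref{eq:majorant}. If $q$ is admissible on an $(r,s)$ support, then there is an admissible $q'$ on an $(r,s)$ support $V'\otimes U'$ with $\range(U')\subseteq\range(\Pi_1)$, $\range(V')\subseteq\range(\Pi_2)$ and
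\[
 D(q')\le(1+9\alpha)^2D(q).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Let $q$ be admissible on $V\otimes U$. Replacing $Z$ by $\Pi_1Z$ preserves the budget, the cap and the factor $V$. It moves the column space into an $r$-dimensional subspace of $\range(\Pi_1)$. We show that it multiplies $D$ by at most $1+9\alpha$. The same argument applied to $Z\mapsto Z\Pi_2$ then proves the lemma. We may assume $r'<m_1$.

Write $D,e,\tau,M$ for the quantities attached to $q$. Put $Q:=UU^\top$, $P:=I\otimes Q$ and $F:=I\otimes\Pi_1^\perp$, so that $z$ is replaced by $z-Fz$. By Ky Fan's principle and \eqref{eq:tail},
\[
 \sum_{j>r}\lambda_j(A_1)\le\tr(A_1Q^\perp)=\tr(AP^\perp)\le\tau .
\]
Hence $\lambda_{r'+1}(A_1)\le\alpha^2\tau/r$. Since $\Pi_1^\perp$ commutes with $A_1$,
\begin{equation}\label{eq:small}
 \tr(AFP)=\tr(AFPF)=\tr(\Pi_1^\perp A_1\Pi_1^\perp Q)\le\alpha^2\tau .
\end{equation}
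In particular $\E\|Fz\|_A^2\le\alpha^2\tau$, because $M\preceq P$. Lemma~\ref{lem:slack}, Cauchy--Schwarz and \eqref{eq:gap} now give
\begin{equation}\label{eq:part1}
 \E[\gamma_\xi(z-Fz)-\gamma_\xi(z)]\le2\alpha\sqrt{e\tau}+\alpha^2\tau\le3\alpha D .
\end{equation}

Next let $W:=P-M$, so that $0\preceq W\preceq P$ and $W\preceq I-M$. By \eqref{eq:small} and Cauchy--Schwarz,
\begin{align*}
 \E[z^\top AFz]&=\tr(AFP)-\tr(AFW)\le\alpha^2\tau+\sqrt{\tr(AFWF)\tr(AW)}\le2\alpha D,\\
 |\E[z^\top\Omega Fz]|&\le\sqrt{\tr\Omega\cdot\E\|Fz\|_A^2}\le\alpha D .
\end{align*}
Therefore
\begin{equation}\label{eq:part2}
 \E\bigl[\|z\|_\Lambda^2-\|z-Fz\|_\Lambda^2\bigr]\le2\,\E[z^\top(A-\Omega)Fz]\le6\alpha D .
\end{equation}
Since $f_\xi=\varphi(\xi)+\|\cdot\|_\Lambda^2-\gamma_\xi$, adding \eqref{eq:part1} and \eqref{eq:part2} shows that $J$ decreases by at most $9\alpha D$.
\end{proof}

\subsection{The algorithm and its analysis}

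Given a finite set $\mathcal Y\ni0$ of query points, define the surrogate losses
\[
 \widehat f_i:=\max_{y\in\mathcal Y}h_{i,y}\le f_i ,
\]
and let $\widehat J$ be their expected value. They vanish at zero, and $\widehat f_i+\|\cdot\|_\Omega^2$ is convex. Write $h_{i,y}(z)=a_{iy}+v_{iy}^\top z-\|z\|_\Omega^2$. Two computations on the surrogate are semidefinite programs.

The first is the cheapest majorant. It minimizes $\sum_ip_i\varphi_i+\tr\Lambda$ over $\Lambda\succeq0$ subject to
\begin{equation}\label{eq:sdp1}
 \begin{pmatrix}\Lambda+\Omega&-v_{iy}/2\\-v_{iy}^\top/2&\varphi_i-a_{iy}\end{pmatrix}\succeq0\qquad\text{for all }i,y .
\end{equation}
A majorant of the true losses is feasible, and the constraints force $\varphi_i\ge0$. Hence a minimizer exists, and it satisfies \eqref{eq:majorant} for $\widehat f$ with the same number $\Gamma$.

The second is the maximum of $\widehat J$ over admissible $q$ on a subspace with orthonormal basis $S$. By the usual perspective argument \cite{bdnt,mek}, it equals
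\begin{equation}\label{eq:sdp2}
\begin{aligned}
 \max\ &\sum_{i,y}\bigl[a_{iy}w_{iy}+v_{iy}^\top Su_{iy}-\tr(S^\top\Omega SM_{iy})\bigr]\\
 \text{s.t. }&\begin{pmatrix}M_{iy}&u_{iy}\\u_{iy}^\top&w_{iy}\end{pmatrix}\succeq0,\quad \tr M_{iy}\le H^2w_{iy},\quad \sum_yw_{iy}=p_i,\quad\sum_{i,y}M_{iy}\preceq I_k .
\end{aligned}
\end{equation}
Indeed, an admissible $q$ gives a feasible point of the same value, namely the moments of the core on the events where each piece is active. Conversely, placing mass $w_{iy}>0$ at $Su_{iy}/w_{iy}$ gives an admissible $q$ of at least the same value.

\begin{algorithm}[H]
\caption{Support selection from Gaussian queries}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\alpha=c\eta$, $\vartheta=c\varepsilon$ and $n=\lceil\pi_0^{-1}\log(2/(\beta\vartheta^2))\rceil$, with $\pi_0$ as in Lemma~\ref{lem:cover}.
\State Let $\mathcal Y$ contain $0$ and $n$ independent draws from $\mathcal N(0,\alpha^2t^2I_d)$ for each $t\in\{1,2,4,\dots,2^{\lceil\log_2H\rceil}\}$. Query every $f_i$ on $\mathcal Y$.
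\If{$B$ is separable}
\State Solve \eqref{eq:sdp1} and form $\Pi_1,\Pi_2$ from its solution.
\State Draw $\lceil(3/\vartheta)^{rr'+ss'}\log(2/\beta)\rceil$ independent candidates $(U,V)$, uniformly among orthonormal frames in $\range(\Pi_1)$ and $\range(\Pi_2)$.
\State Solve \eqref{eq:sdp2} for each candidate and \Return the best support and its distribution.
\Else
\State \Return a pair $(\widehat S,\widehat q)$ that maximizes $\widehat J$ over all supports and admissible laws.
\EndIf
\end{algorithmic}
\end{algorithm}

The last branch needs no further queries. Its maximum is attained, as is $R^H_{r,s}$, because the factors and the laws of the capped cores range over compact sets.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The counts follow from the definitions, since $r'\le3r/\alpha^2$ and $s'\le3s/\alpha^2$. Let $q^*$ attain $R^H_{r,s}$, let $P$ project onto its support, and put $D:=D(q^*)=R-R^H_{r,s}+\omega\le\Gamma$. Fix a majorant of the true losses, with matrix $A$.

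We first show that the surrogate is accurate at $q^*$. For $z\in\range(P)$ with $\|z\|\le H$, let $t(z)$ be the least $t\in\{1,2,4,\dots\}$ with $\|z\|\le t\sqrt k$. This scale is used by the algorithm, and
\[
 \E_{q^*}t(z)^2\le1+\frac4k\,\E_{q^*}\|z\|^2\le5 .
\]
Call $z$ \emph{uncovered} if no $y\in\mathcal Y$ satisfies $\|y-z\|_A\le2t(z)(\vartheta\sqrt\Gamma+\alpha\sqrt D)$. By Lemma~\ref{lem:cover}, \eqref{eq:gap} and \eqref{eq:tail}, each $z$ is uncovered with probability at most $e^{-n\pi_0}\le\beta\vartheta^2/2$. Since $\E_{q^*}\|z\|_A^2\le\tr A\le\Gamma$, Fubini's theorem and Markov's inequality show that
\[
 \E_{q^*}\bigl[\|z\|_A^2\,\mathbf 1\{z\text{ uncovered}\}\bigr]\le\vartheta^2\Gamma
\]
with probability at least $1-\beta/2$ over $\mathcal Y$. On this event, using $y=0$ for the uncovered points,
\[
 \varrho:=\Bigl(\E_{q^*}\min_{y\in\mathcal Y}\|z-y\|_A^2\Bigr)^{1/2}
 \le2\sqrt5\bigl(\vartheta\sqrt\Gamma+\alpha\sqrt D\bigr)+\vartheta\sqrt\Gamma
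 \le5\alpha\sqrt D+6\vartheta\sqrt\Gamma .
\]
By \eqref{eq:tangent-error} and $e(q^*)\le D$, we have $J(q^*)-\widehat J(q^*)\le4\sqrt D\varrho+4\varrho^2$. Hence
\begin{equation}\label{eq:surrogate}
 \Gamma-\widehat J(q^*)\le(\sqrt D+2\varrho)^2\le(1+K\alpha)D+K\vartheta\Gamma .
\end{equation}
In the nonseparable branch, $J(\widehat q)\ge\widehat J(\widehat q)\ge\widehat J(q^*)$, which gives \eqref{eq:main} when $c$ is small enough.

Now let $B$ be separable. Apply Lemma~\ref{lem:trunc} to the surrogate, with the majorant from \eqref{eq:sdp1} and its matrix $\widehat A$. This gives an admissible $q'$ on $S'=V'\otimes U'$, with factors in $\range(\Pi_1)$ and $\range(\Pi_2)$, that satisfies the final bound in \eqref{eq:surrogate} with a larger $K$. These objects are determined before the candidates are drawn.

The orthonormal $r$-frames in $\R^{r'}$ lie in the unit ball of an $rr'$-dimensional normed space. They are therefore covered by at most $(3/\vartheta)^{rr'}$ operator-norm balls of radius $\vartheta$ centered at frames. All such balls have the same uniform measure, which is thus at least $(\vartheta/3)^{rr'}$. The same holds for $s$-frames. So with probability at least $1-\beta/2$, some candidate $S=V\otimes U$ has $\|U-U'\|_{\rm op}\le\vartheta$ and $\|V-V'\|_{\rm op}\le\vartheta$, and then $\|S-S'\|_{\rm op}\le2\vartheta$.

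Move $q'$ to $S$ by keeping the law of the core. The result is admissible, and the root-mean-square movement in $\|\cdot\|_{\widehat A}$ is at most $2\vartheta\sqrt\Gamma$. By \eqref{eq:lip} for the surrogate and Cauchy--Schwarz, $\widehat J$ changes by at most $12\vartheta\Gamma$. Therefore
\[
 \Gamma-J(\widehat q)\le\Gamma-\widehat J(\widehat q)\le(1+K\alpha)D+K\vartheta\Gamma ,
\]
which gives \eqref{eq:main} when $c$ is small enough.
\end{proof}

\begin{remark}[Optimizing the decision]
If $\ell$ is also convex in $\theta$, then $\theta\mapsto R^H_{r,s}$ is a supremum of convex functions. A subgradient of $\theta\mapsto J(\widehat q)$ is then an approximate subgradient of this supremum, with error at most the right-hand side of \eqref{eq:main}. Algorithm~\ref{alg:main} can thus serve as the inner step of a method that protects a decision against all $(r,s)$ supports at once.
\end{remark}

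\section{Nearly Lossless Supports}\label{sec:fast}

If some support loses very little, then a good support can be found without generating its worst case, and the exponential dependence on $k$ disappears.

\begin{theorem}[Adaptive selection with few queries]\label{thm:fast}
Let Assumption~\ref{ass} hold with $\Omega=0$, and let $B$ be separable. Suppose that numbers $\Gamma_+\ge\Gamma$ and $\delta\in(0,1/2]$ are given with $R-R^H_{r,s}\le\delta\Gamma_+$. There is an algorithm that makes at most
\[
 Kk\log(1/\delta)\log\bigl(H/(\delta p_{\min})\bigr)
\]
queries per observation, solves at most $Kk\log(1/\delta)$ linear programs, and with probability at least $2/3$ returns an $(r,s)$ support with
\[
 R^H_{r,s}-R^H_{\widehat S}\le Kk^{3/2}\sqrt{\delta\log(1/\delta)}\;\Gamma_+ .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Rescale the losses so that $\Gamma_+=1$. Write $h_{i,y}(z)=g_{iy}^\top z-b_{iy}$, where $b_{iy}\ge0$ because $f_i(0)=0$. Put $\bar H:=10H^2/p_{\min}$ and $n:=\lceil K_0k\log(1/\delta)\rceil$ for a large absolute constant $K_0$.

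The algorithm starts from $\Sigma_0:=n\delta I$. In round $j=1,\dots,n$ it draws $x\sim\mathcal N(0,\Sigma_{j-1}^{-1})$. It queries every $f_i$ at $y=\pm tx$ for all integer powers of two $t\in[\frac1{10}\sqrt{\delta/\bar H},\,4\bar H]$, and solves
\begin{equation}\label{eq:lp}
 \max_{\nu\ge0}\Bigl\{\sum_{i,y}\nu_{iy}(g_{iy}^\top x)^2:\ \ \sum_y\nu_{iy}\le p_i\ \text{for all }i,\quad\sum_{i,y}\nu_{iy}b_{iy}\le14\Bigr\}.
\end{equation}
It then sets $G_j:=\sum_{i,y}\nu_{iy}g_{iy}g_{iy}^\top$ and $\Sigma_j:=\Sigma_{j-1}+G_j$. The output factors are $r$ and $s$ leading eigenvectors of the two partial traces of $\bar G:=\sum_jG_j$.

Fix a majorant $(\varphi,\Lambda)$, let $q^*$ attain $R^H_{r,s}$, and let $P$ project onto its support. Then $\E\varphi+\tr\Lambda\le1$ and $\tr(\Lambda P^\perp)\le\delta$. Every tangent plane of $f_i$ satisfies $g^\top z-b\le\varphi_i+\|z\|_\Lambda^2$ for all $z$. Consequently
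\begin{equation}\label{eq:dominate}
 gg^\top\preceq4(\varphi_i+b)\Lambda,\qquad\text{and so}\qquad G_j\preceq60\Lambda .
\end{equation}
For $(i,z)$ drawn under $q^*$, let $(g_*,b_*)$ be the tangent plane of $f_i$ at $z$ with least $\|g_*\|$, and put $G_*:=\E[g_*g_*^\top]$. Inequality \eqref{eq:tangent-error}, evaluated at zero, gives $b_*\le2\varphi_i+6\|z\|_\Lambda^2$. Hence $\E b_*\le6$ and $\varphi_i+b_*+1\le\bar H$.

\emph{Good rounds.} Condition on the past, and write $\Sigma=\Sigma_{j-1}\succeq\delta I$ and $x=\Sigma^{-1/2}\zeta$ with $\zeta$ standard Gaussian. Let $\Pi$ project onto the $k$-dimensional space $\Sigma^{-1/2}\range(P)$. Call the round \emph{good} if
\[
 x^\top G_*x\ge\tfrac12\tr(G_*\Sigma^{-1}),\qquad\|\Pi\zeta\|^2\le100k,\qquad\|P^\perp x\|_\Lambda^2\le100,\qquad\|x\|_\Lambda^2\le100/\delta .
\]
The first event has probability at least $1/12$ by the Paley--Zygmund inequality. Each of the others fails with probability at most $1/100$ by Markov's inequality. So the round is good with conditional probability at least $1/20$.

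In a good round we claim that
\begin{equation}\label{eq:detect}
 x^\top G_jx\ge\tfrac14(x^\top G_*x-1).
\end{equation}
Draw $(i,z)$ under $q^*$, put $\sigma:=|g_*^\top x|$, and discard the draw if $\sigma<1$. Otherwise choose a power of two $t\in[2(b_*+1)/\sigma,\,4(b_*+1)/\sigma]$, and choose $y=\pm tx$ with $g_*^\top y=\sigma t$. This point was queried, since $1\le\sigma^2\le400\bar H/\delta$ by \eqref{eq:dominate}. We have
\[
 g_{iy}^\top y-b_{iy}=f_i(y)\ge\sigma t-b_*\ge\sigma t/2 .
\]
Thus $\sigma':=|g_{iy}^\top x|\ge\sigma/2$ and $b_{iy}\le\sigma't$. Keep the pair $(i,y)$ with probability $\sigma/(2\sigma')$, and let $\nu_{iy}$ be the total probability that $(i,y)$ is kept. A draw contributes at most $\sigma t/2\le2(b_*+1)$ to the last constraint of \eqref{eq:lp}, and at least $\sigma^2/4$ to its objective. So $\nu$ is feasible, and \eqref{eq:detect} follows.

\emph{Progress.} The matrix $\Sigma^{-1/2}PG_jP\Sigma^{-1/2}$ has its range in $\range(\Pi)$, and $PG_jP\preceq2G_j+2P^\perp G_jP^\perp$. In a good round, \eqref{eq:dominate} therefore gives
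\[
 x^\top G_jx\le2\|\Pi\zeta\|^2\tr(\Sigma^{-1}PG_jP)+120\|P^\perp x\|_\Lambda^2\le Kk\bigl(\tr(\Sigma^{-1}G_j)+1\bigr).
\]
Combining this with \eqref{eq:detect} yields an absolute constant $K_1$, independent of $K_0$, with the following property. In a good round with $\tr(G_*\Sigma_{j-1}^{-1})\ge K_1k$, we have $\tr(\Sigma_{j-1}^{-1}G_j)\ge1$ and hence $\det\Sigma_j\ge2\det\Sigma_{j-1}$.

On the other hand, $\lambda_1(\Lambda)\le1$ and $\sum_{l>k}\lambda_l(\Lambda)\le\delta$, so
\[
 \det\Sigma_n/\det\Sigma_0\le\det(I+60\Lambda/\delta)\le(1+60/\delta)^ke^{60}.
\]
At most $Kk\log(1/\delta)$ rounds can thus double the determinant. The number of good rounds stochastically dominates a binomial variable with parameters $n$ and $1/20$. For $K_0$ large, it exceeds this bound with probability at least $2/3$. In that case some round has $\tr(G_*\Sigma_{j-1}^{-1})<K_1k$, and so $\tr(G_*\Sigma_n^{-1})\le K_1k$.

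\emph{The output.} Let $\widehat P=\widehat Q_2\otimes\widehat Q_1$ project onto $\widehat S$. We have $\widehat P^\perp\preceq I\otimes\widehat Q_1^\perp+\widehat Q_2^\perp\otimes I$. By Ky Fan's principle, each of these two terms has inner product at most $\tr(\bar GP^\perp)\le60n\delta$ with $\bar G$. Hence $\|\widehat P^\perp\Sigma_n\widehat P^\perp\|_{\rm op}\le121n\delta$, and
\[
 \tr(G_*\widehat P^\perp)\le\tr(G_*\Sigma_n^{-1})\,\|\widehat P^\perp\Sigma_n\widehat P^\perp\|_{\rm op}\le121K_1kn\delta .
\]
The law of $\widehat Pz$ is admissible on $\widehat S$. By convexity and $\E_{q^*}\|z\|^2\le k$,
\[
 \E_{q^*}[f_i(z)-f_i(\widehat Pz)]\le\E[g_*^\top\widehat P^\perp z]\le\sqrt{k\tr(G_*\widehat P^\perp)}\le Kk\sqrt{n\delta}.\qedhere
\]
\end{proof}

\section{Learning the Support from Samples}\label{sec:sample}

We return to a general nominal law $\PP$, and let $\PP_N$ be the empirical law of $N$ independent observations. For a nominal law $\mu$, write $v_\mu(S):=R_S^H-R_0$, with both risks computed under $\mu$. The scale $\Gamma$ always refers to $\PP$, and $\Gamma_N$ denotes its counterpart for $\PP_N$.

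\begin{theorem}[Uniform convergence over supports]\label{thm:sample}
Let Assumption~\ref{ass} hold, and let $H\ge1$, $\varepsilon\in(0,1/2]$ and $N\ge Kk^2H^8\varepsilon^{-4}\log(H/\varepsilon)$. With probability at least $9/10$,
\[
 \sup_S|v_{\PP_N}(S)-v_\PP(S)|\le\varepsilon\Gamma\qquad\text{and}\qquad\Gamma_N\le20\Gamma ,
\]
where $S$ ranges over all $k$-dimensional subspaces.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Fix a majorant for $\PP$. With probability at least $19/20$ we have $\E_{\PP_N}\varphi\le20\,\E\varphi$. On this event $\Gamma_N\le20\Gamma$, by \eqref{eq:duality}.

For $T\in\R^{d\times k}$ with $\|T\|_{\rm op}\le1$ and a $k\times k$ matrix $\Theta\succeq0$, put
\[
 \psi_{T,\Theta}(\xi):=\max_{\|x\|\le H}\bigl[f_\xi(Tx)-\|x\|_\Theta^2\bigr]\ge0 .
\]
Let $T$ be an orthonormal basis of $S$, and let $[x]$ be the radial projection of $x$ onto the ball of radius $H$. Apply \eqref{eq:duality} in dimension $k$ to the losses $x\mapsto f_\xi(T[x])$. Since $[x][x]^\top\preceq xx^\top$, this gives
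\[
 v_\mu(S)=\min_{\Theta\succeq0}\{\tr\Theta+\E_\mu\psi_{T,\Theta}\},\qquad\mu\in\{\PP,\PP_N\}.
\]
On the event above, both minimizers have trace at most $20\Gamma$. It therefore suffices to bound
\[
 \Xi:=\sup_{\|T\|_{\rm op}\le1,\ \tr\Theta\le20\Gamma}|\E_{\PP_N}\psi_{T,\Theta}-\E_\PP\psi_{T,\Theta}| .
\]

Let $\chi:=H^2\Gamma+H\sqrt{\Gamma\varphi}$, so that $\|\chi\|_{L^2(\PP)}\le2H^2\Gamma$. For $\|x\|\le H$ we have $\|Tx\|_A\le H\sqrt\Gamma$. Hence \eqref{eq:lip} gives $\psi_{T,\Theta}\le2\chi$ and
\[
 |\psi_{T,\Theta}-\psi_{T',\Theta'}|\le\chi\Bigl(\frac{4\|A^{1/2}(T-T')\|_{\rm op}}{\sqrt\Gamma}+\frac{\|\Theta-\Theta'\|_{\rm op}}\Gamma\Bigr).
\]
Fix $\vartheta\in(0,1/2]$. At most $\vartheta^{-2}$ eigenvalues of $A$ exceed $\vartheta^2\Gamma$. The contractions from $\R^k$ into their eigenspace have an operator-norm $\vartheta$-net of size at most $(3/\vartheta)^{k/\vartheta^2}$. Every $T$ then has a net point $T'$ with $\|A^{1/2}(T-T')\|_{\rm op}\le2\vartheta\sqrt\Gamma$. The matrices $\Theta$ have a $\vartheta\Gamma$-net of size at most $(41/\vartheta)^{k^2}$.

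So every $\psi_{T,\Theta}$ is pointwise within $9\vartheta\chi$ of a member of a finite class with envelope $2\chi$ and log-cardinality at most $Kk^2\vartheta^{-2}\log(1/\vartheta)$. Symmetrization and the sub-Gaussian maximal inequality \cite{blm} yield
\[
 \E\,\Xi\le KH^2\Gamma\Bigl(\vartheta+\frac k\vartheta\sqrt{\frac{\log(1/\vartheta)}N}\Bigr).
\]
With $\vartheta=c\varepsilon/H^2$ and $N$ as stated, this is at most $\varepsilon\Gamma/20$. Markov's inequality completes the proof.
\end{proof}

\begin{corollary}[Total query cost]\label{cor:total}
Let Assumption~\ref{ass} hold, and let $H\ge1$ and $\varepsilon\in(0,1/2]$. Given independent samples from $\PP$, a total of $H^8\log^2(2H)\,e^{Kk/\varepsilon^2}$ queries suffices to find, with probability at least $4/5$, an $(r,s)$ support with $R^H_{\widehat S}\ge R^H_{r,s}-\varepsilon\Gamma$ under $\PP$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:total}]
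Let $\varepsilon':=\varepsilon/42$, and draw a sample as in Theorem~\ref{thm:sample} with accuracy $\varepsilon'$. Run Algorithm~\ref{alg:main} on $\PP_N$ with both accuracies equal to $\varepsilon'$ and with $\beta=1/10$. The output maximizes $v_{\PP_N}$ to within $2\varepsilon'\Gamma_N\le40\varepsilon'\Gamma$. Passing to $v_\PP$ costs another $2\varepsilon'\Gamma$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

All instances in this section have one observation and a convex Lipschitz loss, and the budget is $B=I$ or $\rho=1$. Algorithms may be adaptive and randomized. They must succeed with probability at least $2/3$ for every such loss and every valid choice of subgradients, and we count queries in the worst case.

We repeatedly use the following cap estimate. If $w$ is uniform on the unit sphere of $\R^n$, then
\begin{equation}\label{eq:cap}
 \Pr(|w_1|>t)\le(1-t^2)^{(n-1)/2},\qquad 0\le t\le1 .
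\end{equation}
It holds because each of the two caps has at most the area of a hemisphere of radius $\sqrt{1-t^2}$.

\subsection{Moment budgets}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Let $r\le s$, $k=rs\ge3$, $m_1\ge r$ and $H=\sqrt k$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $0<\varepsilon\le\eta\le1$ with $\varepsilon\le c$, and let $m_2\ge Kk^3/\varepsilon^2$. An algorithm that returns an $(r,s)$ support with
\[
 R^H_{r,s}-R_{\widehat S}\le\eta(R-R^H_{r,s})+\varepsilon\Gamma
\]
needs at least $c\exp\bigl(ck(\eta^{-2}+\log(1/\varepsilon))\bigr)$ queries.
\item Let $\delta\in(0,1/2]$ and $m_2\ge Kk^3/\delta$. Under the promise of Theorem~\ref{thm:fast}, an algorithm that achieves $R^H_{r,s}-R_{\widehat S}\le\sqrt\delta\,\Gamma_+/512$ needs at least $ce^{ck}$ queries.
\end{enumerate}
\end{theorem}

The case $r>s$ follows by transposition. The algorithm is asked only for a support, so the bound does not come from the difficulty of generating a worst case on it.

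\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $s_1=\lceil s/2\rceil$, $s_2=\lfloor s/2\rfloor$, $r_2=\min\{r,s_2\}$, $k_1=rs_1$, $k_2=r_2s_2$ and $m=m_2-s_1$. Then $k_1-1\ge k/4$ and $k_2\ge k/9$. Let $z_1\in\R^{k_1}$ be the vectorized upper left $r\times s_1$ block of $Z$. Let $Z_2$ be the block formed by the first $r_2$ rows and the last $m$ columns.

Draw an orthogonal matrix $O\in\R^{k_1\times k_1}$ and an orthonormal frame $W\in\R^{m\times s_2}$ uniformly at random, and define the seminorms
\[
 u_0=\frac{\|z_1\|}{\sqrt{k_1}},\qquad u=\frac{\|Oz_1\|_\infty}{\sqrt{k_1}},\qquad
 v_0=\frac{\|Z_2\|_F}{\sqrt{r_2m}},\qquad v=\frac{\|Z_2W\|_*}{\sqrt{r_2k_2}} .
\]
The nuclear norm prevents low-rank queries from exposing $W$, which is what gives the exponent $rs$ rather than $s$. Since $u\le u_0$ and $v\le\|Z_2W\|_F/\sqrt{k_2}$, each seminorm has second moment at most one under every feasible law.

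For $a,b\in(0,1]$ and $\vartheta\in(0,1/2)$, consider two planted losses $f$, each with a null loss $f^0\le f$ that does not depend on $(O,W)$:
\begin{align*}
 \text{(I)}\quad&f=u_0+\max\{av,\ bv_0\},&&f^0=u_0+bv_0,\\
 \text{(II)}\quad&f=\max\{(1-\vartheta)u_0,\ u+av,\ bv_0\},&&f^0=\max\{(1-\vartheta)u_0,\ bv_0\}.
\end{align*}

\emph{Risks of the planted losses.} In case (I), $R\le1+a+b$. In case (II), $f^2\le(u_0+av)^2+b^2v_0^2$, so $R\le\sqrt{(1+a)^2+b^2}\le1+a+b^2/2$.

For a lower bound, let $z_1$ be uniform on the points $\pm\sqrt{k_1}\,O^\top e_j$. Independently let $Z_2=\sqrt{s_2}\,CW^\top$, where $C\in\R^{r_2\times s_2}$ is uniform among matrices with orthonormal rows, and set the other entries of $Z$ to zero. The second moment of this law is a projector, and $\|z\|^2=k_1+k_2\le k$. The law lies on an $(r,s)$ support, and $u_0=u=v=1$ almost surely. Hence $R^H_{r,s}\ge1+a$ in both cases.

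\emph{Uninformed supports.} Fix a support $V\otimes U$ before drawing $W$, and let $\widetilde W$ be $W$ preceded by $s_1$ zero rows. On this support,
\[
 f\le u_0+v+v_0\le u_0+\|Z\|_F\bigl(\|V^\top\widetilde W\|_F+m^{-1/2}\bigr).
\]
Feasible laws on it have $\E\|Z\|_F^2\le k$, and $\E_W\|V^\top\widetilde W\|_F^2\le k^2/m$. So if $m\ge Kk^3/a^2$, then $R_S\le1+a/8$ with probability at least $9/10$.

\emph{Uninformative queries.} We use the following concentration inequality \cite[Theorem~5.17]{meckes}. A function on $SO(m)$ that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-(m-2)t^2/24}$. For fixed $Z$, the map $W\mapsto\|Z_2W\|_*$ is $\|Z_2\|_F$-Lipschitz. Its mean is at most $\sqrt{r_2}\,(\E\|Z_2W\|_F^2)^{1/2}=\sqrt{k_2/m}\,\|Z_2\|_F$. Hence
\[
 \Pr(v>tv_0)\le e^{-k_2t^2/200}\qquad\text{for }t\ge2 .
\]
By \eqref{eq:cap}, we also have
\[
 \Pr\bigl(u>(1-2\vartheta)u_0\bigr)\le k_1(4\vartheta)^{(k_1-1)/2}\le(16\vartheta)^{(k_1-1)/2}.
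\]
In case (I), $f=f^0$ unless $av>bv_0$. In case (II), suppose that $u\le(1-2\vartheta)u_0$ and $av\le\vartheta bv_0$. Then $u+av\le(1-\vartheta)^2u_0+\vartheta bv_0\le f^0$, so $f=f^0$. Thus $p:=\sup_Z\Pr(f(Z)\ne f^0(Z))$ satisfies
\begin{equation}\label{eq:p}
\begin{aligned}
 \text{(I)}\quad&p\le e^{-k_2b^2/(200a^2)}&&\text{if }b\ge2a,\\
 \text{(II)}\quad&p\le(16\vartheta)^{(k_1-1)/2}+e^{-k_2\vartheta^2b^2/(200a^2)}&&\text{if }\vartheta b\ge2a .
\end{aligned}
\end{equation}

Where $f=f^0$, every subgradient of $f^0$ is a subgradient of $f$, and we let the two oracles agree there. Fix the random seed of an algorithm with $n$ queries, and run it on $f^0$. This fixes its queries and its output. With probability at least $1-np-1/10$ over $(O,W)$, the run on $f$ is identical and its output has $R_{\widehat S}\le1+a/8$. Averaging over the seed, an algorithm that achieves $R_{\widehat S}\ge1+a/2$ with probability $2/3$ must have $n\ge1/(2p)$.

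\emph{Choice of parameters.} For (a), take $a=8\varepsilon$, and note that $\Gamma\le3$. First use (II) with $b=\sqrt\varepsilon$ and $\vartheta=\varepsilon^{1/4}$. Then $R-R^H_{r,s}\le\varepsilon/2$, so the guarantee forces $R_{\widehat S}\ge1+a-4\varepsilon=1+a/2$. Here $\vartheta b/a=\varepsilon^{-1/4}/8$, and \eqref{eq:p} gives $p\le2\varepsilon^{ck}$ for small $\varepsilon$. This proves (a) when $\eta>1/16$.

If $\eta\le1/16$, also use (I) with $b=\varepsilon/\eta$. Then $\eta(R-R^H_{r,s})\le\varepsilon$, so again $R_{\widehat S}\ge1+a/2$. Now $b/a=1/(8\eta)\ge2$, and $p\le e^{-ck/\eta^2}$. The larger of the two lower bounds is at least their geometric mean, which proves (a).

For (b), use (II) with $b=\sqrt\delta$, $\vartheta=1/32$ and $a=\sqrt\delta/64$. The promise holds with $\Gamma_+=2$. The guarantee forces $R_{\widehat S}\ge1+3a/4$, and \eqref{eq:p} gives $p\le2e^{-ck}$.
\end{proof}

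\begin{remark}[Smooth instances]
Theorem~\ref{thm:lower} also holds for losses with a Lipschitz gradient, provided that no bound on its constant is imposed. Replace $f$ and $f^0$ by their Moreau envelopes with a small parameter. All risks change arbitrarily little. The two envelopes, and hence their gradients, agree at $Z$ whenever $f=f^0$ at the proximal point of $Z$ for $f^0$, so \eqref{eq:p} is unchanged.
\end{remark}

\subsection{Wasserstein budgets and the unrestricted risk}

A simpler form of the same argument shows that Theorem~\ref{thm:main} needs both the moment budget and the rank restriction.

\begin{proposition}[Dependence on the dimension]\label{prop:wass}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $t\in(0,1)$ and $m_2\ge10s/t^2$. Under the Wasserstein budget, finding an $(r,s)$ support with $R_{\widehat S}-R_0>t(R-R_0)$ needs at least $\frac12e^{t^2(m_2-1)/2}$ queries, even if a lossless $(1,1)$ support is known to exist.
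\item Under the moment budget, estimating $R-R_0$ within a factor smaller than $\sqrt2$ needs at least $(4/3)^{(d-1)/2}/(3d)$ queries.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:wass}]
For (a), let $w$ be uniform on the unit sphere of $\R^{m_2}$, and take $f^0=t\|Z\|_F$ and $f=\max\{f^0,|e_1^\top Zw|\}$. Then $R_0=0$ and $R=1$, attained at $Z=e_1w^\top$. By \eqref{eq:cap}, a fixed query has $f\ne f^0$ with probability at most $e^{-t^2(m_2-1)/2}$. A fixed support has $\|V^\top w\|\le t$ with probability at least $9/10$. In that case $f=f^0$ on the support, and $R_S=t$. The comparison of runs in the preceding proof gives the bound.

For (b), let $O$ be a uniform orthogonal $d\times d$ matrix, and take $f^0=\|z\|/2$ and $f=\max\{f^0,\|Oz\|_\infty\}$. Their risks are $\sqrt d/2$ and $\sqrt d$, so no answer is correct for both. The two runs must therefore differ with probability at least $1/3$. By \eqref{eq:cap}, a fixed query separates them with probability at most $d(3/4)^{(d-1)/2}$.
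\end{proof}

\section{Closing Remarks}

For convex losses under a moment budget and an amplitude cap, a nearly best low-rank adversary can be found from dimension-free numbers of observations and queries, although the unrestricted risk is exponentially hard to estimate. In the range of Theorem~\ref{thm:lower}(a), the upper and lower bounds on the queries per observation have the same exponent $rs(\eta^{-2}+\log(1/\varepsilon))$, up to constants. The Wasserstein budget admits no such bound, so the choice of budget decides whether low-rank structure can be discovered from queries at a dimension-free cost.

Our additive errors are fractions of the unrestricted risk increase, so the guarantees are informative when some support retains a noticeable part of it. We have not optimized constants or run numerical experiments. Three questions remain open: the right power of $k$ in Theorem~\ref{thm:fast}, the right sample size in Theorem~\ref{thm:sample}, and the running time of the search for nonseparable budgets.

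\end{document}
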